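# $O(\log T)$ Projections without a Smooth Objective: Stochastic Optimization over Smooth Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

A smooth and strongly convex function can be minimized at the optimal stochastic rate $O(1/T)$ with $O(\log T)$ projections. For non-smooth functions, when projections are the only access to the domain, the best known count is $O(\sqrt T)$, and it requires subgradients at infeasible points. We show that smoothness of the *domain* can replace smoothness of the *objective*. Suppose that a ball of radius $\rho$ rolls freely inside the domain. For every $\lambda$-strongly convex objective with $G$-bounded stochastic subgradients, our algorithm attains excess risk $O(G^2/(\lambda T))$ with $O(\sqrt{G/(\lambda\rho)}\,\log T)$ projections in expectation, plus a term independent of $T$. Without strong convexity, it attains the optimal $O(1/\sqrt T)$ rate with $O(T^{1/4})$ projections. The bounds are dimension-free, and every subgradient is requested at a feasible point. We also prove that the leading terms are optimal, in both $T$ and $\rho$, even for randomized algorithms that know the objective.

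## 1. Introduction

We consider the problem
$$
\min_{w\in\mathcal D}F(w),
$$
where the convex function $F$ is observed through unbiased stochastic subgradients, and the convex domain $\mathcal D$ through its Euclidean projection $\Pi_{\mathcal D}$. After $T$ subgradient calls, the optimal excess risk is of order $1/\sqrt T$ for convex functions and $1/T$ for strongly convex functions (Nemirovski and Yudin, 1983; Hazan and Kale, 2011). Projected stochastic gradient descent (SGD) attains both rates, but its $T$ projections may dominate the running time.

If $F$ is smooth, most of these projections can be avoided. Mini-batches reduce their number to $O(T^{1/4})$ in the convex case (Cotter et al., 2011). Zhang, Yang, Jin and He (2013) reduce it to $O(\kappa\log T)$ in the strongly convex case, where $\kappa$ is the condition number. These results allow any convex domain, but they exclude objectives such as a regularized hinge loss on a finite data set. Zhang et al. close by asking whether their bound survives a non-smooth component.

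Our starting point is that a projection reveals information about $\mathcal D$ and none about $F$. The number of projections might therefore be governed by the regularity of $\mathcal D$. This suggests two questions.

1. If the boundary of $\mathcal D$ is smooth and $F$ is only Lipschitz and strongly convex, do $O(\log T)$ projections suffice for the optimal rate? What replaces the condition number?
2. If $F$ is only Lipschitz and convex, do $O(T^{1/4})$ projections suffice?

We answer both positively, with matching lower bounds. If the curvature of the boundary is at most $1/\rho$, the condition number is replaced by
$$
K=\frac{G}{\lambda\rho},
$$
and the number of projections needed for large $T$ is $\Theta(\sqrt K\log T)$. The table shows the dependence on $T$ of the number of projections used to reach the optimal rate.

| Method | What is smooth | Gradient queries | Convex | Strongly convex |
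|---|---|---|---|---|
| Projected SGD | nothing | feasible | $T$ | $T$ |
| Thekumparampil et al. (2020) | nothing | may be infeasible | $\sqrt T$ | $\sqrt T$ (with restarts) |
| Cotter et al. (2011); Zhang et al. (2013) | objective | feasible | $T^{1/4}$ | $\log T$ |
| This paper | domain | feasible | $T^{1/4}$ | $\log T$ |

## 2. Related Work

We group earlier results by the way they access the domain.

### 2.1 Algorithms that use a projection oracle

Gradient sliding (Lan, 2016) minimizes the sum of a smooth and a non-smooth function while rarely evaluating the smooth part. Thekumparampil et al. (2020) combine it with Moreau smoothing. They reach accuracy $\epsilon$ with $O(1/\epsilon)$ projections and $O(1/\epsilon^2)$ subgradients, queried in a ball that encloses $\mathcal D$, and they leave the lower bound on projections open. Restarting gives $O(1/\sqrt{\lambda\epsilon})$ projections under strong convexity (see Garber, 2026). Asi et al. (2021) obtain a comparable trade-off by multilevel Monte Carlo. None of these methods exploits the shape of the boundary.

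### 2.2 Algorithms that use a constraint function

When $\mathcal D=\{w:c(w)\le0\}$, one projection or logarithmically many can suffice (Mahdavi et al., 2012; Chen et al., 2016; Yang et al., 2017). For smooth $c$, Levy and Krause (2019) avoid exact projections altogether. These methods evaluate $c$ at every iteration, so they still consult the domain $\Omega(T)$ times.

In deterministic smooth optimization, smooth constraints are known to permit acceleration (Zhang and Lan, 2022; Liu and Grimmer, 2023). The idea of replacing a smooth constraint by an inscribed ball comes from the moving balls method of Auslender et al. (2010). In our setting the objective is non-smooth and noisy, and there is no constraint function from which to read off the ball.

### 2.3 Lower bounds

Lower bounds with a known objective and a hidden domain have been proved for linear minimization oracles (Grimmer and Liu, 2026) and weak proximal oracles (Garber, 2026). Pokutta (2026) shows that smoothness of the domain does not accelerate linear-oracle methods. Our results show that projections behave differently.

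Our hard instance uses the chain of Nesterov (2004), split into two alternating parts as in Arjevani and Shamir (2015). It is hidden by random rotations and flat regions as in Woodworth and Srebro (2016).

## 3. Stochastic Optimization over Smooth Domains

### 3.1 Preliminaries

All norms are Euclidean, and $\mathbb B(c,r)$ is the closed ball with center $c$ and radius $r$.

**Definition 1.** A compact convex set $\mathcal D\subset\mathbb R^d$ is *$\rho$-smooth* if $\mathbb B(p-\rho n,\rho)\subseteq\mathcal D$ for every boundary point $p$ and every outward unit normal $n$ at $p$.

For any compact convex $\mathcal C$, the set $\mathcal C+\mathbb B(0,\rho)$ is $\rho$-smooth. A bounded set $\{c\le0\}$ is $(\gamma/\beta)$-smooth if $c$ is convex, $\nabla c$ is $\beta$-Lipschitz, and $\|\nabla c\|\ge\gamma$ on the boundary.

We make the following assumptions.

- The domain $\mathcal D$ is $\rho$-smooth and has diameter at most $R$. The algorithm is given one point of $\mathcal D$ and may evaluate $\Pi_{\mathcal D}$ anywhere.
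- The gradient oracle accepts only points $w\in\mathcal D$. It returns $\hat g$ with $\|\hat g\|\le G$, whose conditional mean $g$ given the past satisfies
$$
F(v)\ge F(w)+\langle g,v-w\rangle+\tfrac\lambda2\|v-w\|^2\qquad\forall v\in\mathcal D .
$$
- The parameters $\rho,R,G$ and $\lambda\ge0$ are known.

Let $w_*$ minimize $F$ over $\mathcal D$, and put $F_*=F(w_*)$. If $\lambda>0$, then
$$
\frac\lambda2\|w-w_*\|^2\le F(w)-F_*\le\frac{G^2}{2\lambda}\qquad\forall w\in\mathcal D. \tag{1}
$$
In this case strong monotonicity of the subgradients lets us take $R=2G/\lambda$. Since $R\ge2\rho$, we have $K\ge1$.

We count evaluations of $\Pi_{\mathcal D}$, including those used only to test membership. Projecting onto an explicit ball is a rescaling that takes $O(d)$ operations, and it is not counted.

### 3.2 The Algorithm

A mini-batch spends $B$ gradient calls at one point, which gives an accurate local model only when $F$ is smooth. We instead spend them on $B$ steps inside a ball contained in $\mathcal D$. If the ball agrees with $\mathcal D$ to second order near the current point, these steps yield the inequality that smoothness of $F$ would have supplied.

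Finding the ball takes some care, because the projection of a feasible point says nothing about the nearby boundary. We use two primitives.

- For $q\notin\mathcal D$, $\mathrm{Probe}(q)$ returns $p=\Pi_{\mathcal D}(q)$ and the outward normal $n=(q-p)/\|q-p\|$.
- For $a\in\mathcal D$ and a unit vector $u$, $\mathrm{Exit}(a,u,\eta)$ finds by bisection the largest multiple $s\ge0$ of $\eta$ with $a+su\in\mathcal D$. It returns $s$ together with $(p,n)=\mathrm{Probe}(a+(s+\eta)u)$. This takes $O(\log(R/\eta))$ projections.

Bisecting at every step would cost an extra factor $\log T$. Algorithm 1 therefore stores an *anchor* $(a,\eta_a,s,p_a,n_a)$, which persists across calls and epochs. At tolerance $\eta$, the anchor remains usable up to the much larger distance $\sqrt{\rho\eta}$.

**Algorithm 1: $\mathrm{Ball}(y,\eta)$**

1. If there is no anchor, or if $\|y-a\|+\eta_a>\sqrt{\rho\eta}$, *reset* the anchor:
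   - Set $a=y$, $\eta_a=\eta$ and $(s_\pm,p_\pm,n_\pm)=\mathrm{Exit}(a,\pm e_1,\eta)$.
   - Set $\theta=\frac{s_-+\eta}{s_++s_-+2\eta}$ and $c=\theta(p_+-\rho n_+)+(1-\theta)(p_--\rho n_-)$.
   - Set $(s,p_a,n_a)=\mathrm{Exit}(a,u,\eta)$, where $u=(a-c)/\|a-c\|$, or $u=e_1$ if $a=c$.
2. If $s\ge\rho/8$, return $\mathbb B(a,\rho/10)$.
3. Otherwise, set $(p,n)=\mathrm{Probe}\big(y+(\langle n_a,p_a-y\rangle+\eta)\,n_a\big)$ and return $\mathbb B(p-\rho n,\rho)$.

Algorithm 2 describes one epoch. Its outer loop is the accelerated scheme of Nesterov (2005). Its inner loop is regularized dual averaging (Xiao, 2010) with linear weights (Lacoste-Julien et al., 2012). We write $S_i=i(i+1)/2$.

**Algorithm 2: $\mathrm{Epoch}(x_0,M,B,\eta)$**

1. Set $z_0=x_0$.
2. For $t=1,\dots,M$:
   - Set $y_t=x_{t-1}+\frac2{t+1}(z_{t-1}-x_{t-1})$ and $I_t=\mathrm{Ball}(y_t,\eta)$.
   - Set $w_1=y_t'=\Pi_{I_t}(y_t)$.
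   - For $i=1,\dots,B$, obtain $\hat g_i$ at $w_i$ and set
   $$w_{i+1}=\Pi_{I_t}\Big(y_t'-\frac{\rho}{2GS_i}\sum_{j\le i}j\,\hat g_j\Big).$$
   - Set $x_t=\frac1{S_B}\sum_{i\le B}i\,w_i$ and $\bar g_t=\frac1{S_B}\sum_{i\le B}i\,\hat g_i$.
   - Set $z_t=\Pi_{\mathcal D}\big(x_0-\frac{\rho}{32G}\sum_{j\le t}j\,\bar g_j\big)$.
3. Return $x_M$.

An epoch makes $MB$ gradient calls and, apart from resets, at most $2M$ projections. With running sums it needs $O(d)$ memory.

### 3.3 The main results

The first theorem answers Question 1. Throughout, $O(\cdot)$ hides only absolute constants, which we have not optimized.

**Theorem 1.** *Let $\lambda>0$, and set*
$$
M=\lceil16\sqrt K\rceil,\qquad B_k=\lceil 32M2^k/K\rceil,\qquad \eta_k=10^{-4}\rho\,2^{-k/2}.
$$
*Starting from any $w^1\in\mathcal D$, compute $w^{k+1}=\mathrm{Epoch}(w^k,M,B_k,\eta_k)$ for as many epochs as fit within $T$ gradient calls. Let $\hat w$ be the last point obtained. All gradient queries lie in $\mathcal D$. If $T\ge2M\log_2(2T)$, then*
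$$
\mathrm E[F(\hat w)]-F_*\le\frac{37000\,G^2}{\lambda T},
$$
*and the expected number of projections is*
$$
O\Big(\sqrt K\,\big(\log T+\log^2(2K)\big)\Big).
$$

If $T<2M\log_2(2T)$, projected SGD already has the optimal rate within this projection budget. The second theorem answers Question 2.

**Theorem 2.** *Let $\lambda=0$, and set*
$$
M=\big\lceil\sqrt{R/\rho}\;T^{1/4}\big\rceil,\qquad B=\lfloor T/M\rfloor,\qquad \eta=10^{-4}\rho M^{-3/2}.
$$
*Suppose $M\le T$, and let $\hat w=\mathrm{Epoch}(x_0,M,B,\eta)$ for any $x_0\in\mathcal D$. All gradient queries lie in $\mathcal D$,*
$$
\mathrm E[F(\hat w)]-F_*\le\frac{65\,GR}{\sqrt T},
$$
*and the expected number of projections is at most $2M+O\big(\frac R\rho M^{3/4}\log^2M\big)$. As $T\to\infty$, this bound is $(2+o(1))\sqrt{R/\rho}\;T^{1/4}$.*

The third theorem shows that neither leading term can be improved.

**Theorem 3.** *Consider a randomized algorithm that knows $F$ completely, knows that $0\in\mathcal D$, and returns a point $\hat w\in\mathcal D$. Suppose that it makes at most $P$ projections in expectation on every instance.*

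*(a) For all $G,\lambda,\rho>0$ with $K\ge7$, there is an instance, in a sufficiently large dimension, on which*
$$
\mathrm E[F(\hat w)]-F_*\ge\frac{G^2}{112\,\lambda K}\exp\Big(-\frac{43(P+1)}{\sqrt K}\Big).
$$

*(b) For all $G,R,\rho>0$ with $1\le R/(4\rho)\le P+1$, there is a convex instance, in a sufficiently large dimension, on which*
$$
\mathrm E[F(\hat w)]-F_*\ge\frac{c_0\,GR^2}{\rho\,(P+1)^2},
$$
*where $c_0>0$ is an absolute constant.*

By (a), an excess risk of $CG^2/(\lambda T)$ requires
$$
P+1\ge\frac{\sqrt K}{43}\,\log\frac{T}{112\,CK}. \tag{2}
$$
For fixed $C$ and large $T$, this matches Theorem 1 up to a constant when $\log T\ge\log^2K$, and up to a factor $O(\log K)$ when $T\ge K^2$. By (b), an excess risk of $O(GR/\sqrt T)$ requires $\Omega(\sqrt{R/\rho}\,T^{1/4})$ projections once $T$ exceeds a constant multiple of $(R/\rho)^2$.

**Remark.** The objective in Theorem 3 is an isotropic quadratic plus the norm of one block of coordinates, so it is composite. Taking $K$ to be a small multiple of $T$ in (2) shows that such objectives need $\Omega(\sqrt T)$ projections over general convex domains. Thus, when the domain is reached only through $\Pi_{\mathcal D}$, the dimension-free composite extension that Zhang et al. (2013) ask about fails in general and holds on smooth domains.

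## 4. Analysis

This section proves the three theorems. Lemmas 1, 2 and 4 are proved in the appendices.

### 4.1 Proof of Theorem 1

We first state the guarantee of Algorithm 1.

**Lemma 1.** *Suppose that every call to Algorithm 1 has $y\in\mathcal D$ and $0<\eta\le10^{-4}\rho$. Then the ball $I=\mathrm{Ball}(y,\eta)$ is contained in $\mathcal D$, and*
$$
\operatorname{dist}(v,I)\le\frac{7\|v-y\|^2+441\eta^2}{\rho}\qquad\forall v\in\mathcal D.
$$

By induction, all the points $w_i,x_t,y_t,z_t$ are feasible. For step $t$ of an epoch, define the random affine function
$$
\ell_t(v)=\frac1{S_B}\sum_{i=1}^B i\,\big[F(w_i)+\langle\hat g_i,v-w_i\rangle\big].
$$
Its gradient is $\bar g_t$, and its values are used only in the analysis. For any $v\in\mathcal D$ determined before step $t$, unbiasedness gives
$$
\mathrm E[\ell_t(v)]\le\mathrm E[F(v)]. \tag{3}
$$

The next lemma replaces smoothness of $F$. It resembles the inexact oracle of Devolder et al. (2014), except that the point $x_t$ on the left is produced by the inner loop.

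**Lemma 2.** *Let $\delta=441G\eta^2/\rho+4G\rho/B$. For every realization of the noise and every $v\in\mathcal D$,*
$$
F(x_t)+\frac G\rho\|x_t-y_t'\|^2\le\ell_t(v)+\frac{8G}\rho\|v-y_t\|^2+\delta .
$$

Because Lemma 2 holds for every realization, $v$ may depend on the noise. Acceleration then introduces no further bias or variance term.

**Lemma 3.** *Let $A_t=t(t+1)/4$. For $1\le m\le M$,*
$$
\mathrm E\Big[A_m\big(F(x_m)-F_*\big)+\frac{8G}\rho\|z_m-w_*\|^2+\frac G\rho\sum_{t=1}^mA_t\|x_t-y_t'\|^2\Big]
\le\frac{8G}\rho\,\mathrm E\|x_0-w_*\|^2+mA_m\delta. \tag{4}
$$
*In particular,*
$$
\mathrm E[F(x_M)]-F_*\le\frac{32G}{\rho M^2}\,\mathrm E\|x_0-w_*\|^2+M\delta. \tag{5}
$$

*Proof.* Put $a_t=t/2$, so that $A_t=A_{t-1}+a_t$ and $a_t^2\le A_t$. The point $z_t$ minimizes
$$
\psi_t(v)=\frac{8G}\rho\|v-x_0\|^2+\sum_{j\le t}a_j\ell_j(v)
$$
over $\mathcal D$. Hence
$$
\psi_t(v)\ge\psi_t(z_t)+\frac{8G}\rho\|v-z_t\|^2\qquad\forall v\in\mathcal D. \tag{6}
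$$
Apply Lemma 2 at $v=(A_{t-1}x_{t-1}+a_tz_t)/A_t$, for which $v-y_t=(a_t/A_t)(z_t-z_{t-1})$. Multiplying by $A_t$ and then using (6) for $\psi_{t-1}$, we get
$$
\begin{aligned}
A_tF(x_t)+\frac G\rho A_t\|x_t-y_t'\|^2
&\le A_{t-1}\ell_t(x_{t-1})+a_t\ell_t(z_t)+\frac{8G}\rho\|z_t-z_{t-1}\|^2+A_t\delta\\
&\le A_{t-1}\ell_t(x_{t-1})+\psi_t(z_t)-\psi_{t-1}(z_{t-1})+A_t\delta .
\end{aligned}
$$
Take expectations, apply (3) at $x_{t-1}$, and sum over $t\le m$. The sum telescopes, with $A_0=0$ and $\psi_0(z_0)=0$. Finally, (6) and (3) at $w_*$ give
$$
\mathrm E\Big[\psi_m(z_m)+\frac{8G}\rho\|z_m-w_*\|^2\Big]\le\frac{8G}\rho\,\mathrm E\|x_0-w_*\|^2+A_mF_* .
$$
This proves (4). Dividing by $A_M\ge M^2/4$ gives (5). ∎

*Proof of Theorem 1.* **Excess risk.** Let $V_k=G^2/(\lambda2^k)=KG\rho\,2^{-k}$. We show by induction that $\mathrm E[F(w^k)]-F_*\le V_k$. The case $k=1$ is (1).

Since $M\le17\sqrt K\le17K$, in epoch $k$ we have
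$$
M\delta=441\cdot10^{-8}\,\frac MK\,V_k+\frac{4MG\rho}{B_k}\le\frac{V_k}8+\frac{V_k}8 .
$$
By (1) and (5),
$$
\mathrm E[F(w^{k+1})]-F_*\le\frac{64K}{M^2}V_k+\frac{V_k}4\le V_{k+1}.
$$

Epoch $k$ makes between $2^k$ and $M+9248\cdot2^k$ gradient calls. If $J$ epochs are completed, then $J\le\log_2T$ and
$$
T<M(J+1)+9248\cdot2^{J+2}\le\frac T2+9248\cdot2^{J+2}.
$$
So $2^{J+1}\ge T/37000$, and $V_{J+1}$ satisfies the stated bound.

**Projections.** Apart from resets, there are at most $2MJ=O(\sqrt K\log T)$ projections. A reset in epoch $k$ costs $O(k+\log K)$ projections.

In epoch $k$, the right side of (4) is at most $16KV_k+A_MV_k/4=O(KV_k)$. Together with (1) and $A_m\ge1/2$, this bounds both $\mathrm E\|x_m-w_*\|^2$ and $\mathrm E\|z_m-w_*\|^2$ by $O(KV_k/\lambda)$. The same bound holds for $m=0$. By convexity,
$$
\mathrm E\|y_t-w_*\|^2=O(K^3\rho^22^{-k}).
$$
Call a step of epoch $k$ *far* if $\|y_t-w_*\|>\rho\,2^{-3k/8}/300$. By Markov's inequality, a step is far with probability $O(\min\{1,K^32^{-k/4}\})$.

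Group the epochs into blocks $(3/2)^b\le k<(3/2)^{b+1}$, for $b=0,1,\dots$. Consider two consecutive resets in the same block, in epochs $j\le k\le3j/2$. If neither step were far, then just before the second reset we would have
$$
\|y-a\|+\eta_a\le\Big(\frac2{300}+10^{-4}\Big)\rho\,2^{-3j/8}\le\frac{\rho\,2^{-k/4}}{100}=\sqrt{\rho\eta_k},
$$
and that reset would not occur. So the number of resets in a block is at most one plus twice its number of far steps.

Within a block, $k+\log K$ varies by a factor of at most $3/2$. The expected cost of all resets is therefore of order at most
$$
\sum_{b:\,(3/2)^b\le J}\big((3/2)^b+\log K\big)+M\sum_{k\ge1}(k+\log K)\min\{1,K^32^{-k/4}\}.
$$
The first term is $O(J\log(2K))=O(MJ)$, and the second is $O(M\log^2(2K))$. ∎

### 4.2 Proof of Theorem 2

We have $B\ge T/(2M)$ and $R\sqrt T/\rho\le M^2\le4R\sqrt T/\rho$. Therefore
$$
M\delta\le\frac{G\rho}{M^2}+\frac{8M^2G\rho}T\le\frac{33GR}{\sqrt T}.
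$$
The first term of (5) is at most $32GR/\sqrt T$, which gives the risk bound.

To count resets, we bound the length of the path $y_1,\dots,y_M$. By (4) and $A_M\le M^2/2$,
$$
\sum_tA_t\,\mathrm E\|x_t-y_t'\|^2\le8R^2+\frac\rho G\cdot\frac{M^2}2\cdot\frac{33GR}{\sqrt T}\le74R^2 .
$$
Since $\sum_t1/A_t\le4$, the Cauchy–Schwarz inequality gives $\mathrm E\sum_t\|x_t-y_t'\|\le18R$.

Lemma 1 at $v=y_t$ gives $\|y_t'-y_t\|\le\eta$. Also $\|y_{t+1}-x_t\|\le2R/(t+2)$ by definition. Hence
$$
\mathrm E\sum_{t<M}\|y_{t+1}-y_t\|=O(R\log M).
$$

Between consecutive resets, the path covers a distance of at least $\sqrt{\rho\eta}-\eta\ge\rho M^{-3/4}/200$. The expected number of resets is thus $O(\frac R\rho M^{3/4}\log M)$. Each costs $O(\log(R/\eta))=O(\log M)$ projections, because $R/\rho\le M^2$. ∎

### 4.3 Proof of Theorem 3

Both parts follow from one family of instances.

**Lemma 4.** *Let $\mu=G/(7\rho)$, $0<\lambda\le\mu$ and $0<r\le\rho\sqrt{\mu/\lambda}$, and let $N\ge0$ be an integer. In a sufficiently large dimension there exist*

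- *a fixed $\lambda$-strongly convex function $F$ whose subgradients on $\mathbb B(0,r+\rho)$ have norm at most $G$, and*
- *a random $\rho$-smooth domain with $0\in\mathcal D\subseteq\mathbb B(0,r+\rho)$,*

*such that every algorithm that makes at most $N$ projections and returns $\hat w\in\mathcal D$ satisfies, with probability at least $3/4$,*
$$
F(\hat w)-F_*\ge\frac{\lambda r^2}8\exp\Big(-4(N+1)\sqrt{\lambda/\mu}\Big).
$$

*Proof of Theorem 3.* Put $N=\lfloor4P\rfloor$. Modify the algorithm so that it stops and returns $0$ if it requests an $(N+1)$-st projection. By Markov's inequality, this happens with probability at most $1/4$. The conclusion of Lemma 4 therefore holds for the original algorithm with probability at least $1/2$. Averaging over the domain, we find a fixed domain on which
$$
\mathrm E[F(\hat w)]-F_*\ge\frac{\lambda r^2}{16}\exp\Big(-16(P+1)\sqrt{\lambda/\mu}\Big).
$$

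For (a), we have $\lambda/\mu=7/K\le1$. Take $r=\rho\sqrt{\mu/\lambda}$. Then $\lambda r^2=G^2/(7\lambda K)$, and $16\sqrt7<43$.

For (b), take $\lambda=\mu/(P+1)^2$ and $r=R/4$. The hypotheses give $r\le\rho\sqrt{\mu/\lambda}$ and $2(r+\rho)\le R$. The bound follows with $c_0=e^{-16}/1792$. ∎

## 5. Conclusion

The projection counts $\log T$ and $T^{1/4}$, previously known for smooth objectives, hold for all Lipschitz objectives when the domain is smooth. The ratio $G/(\lambda\rho)$ takes the place of the condition number, and the square-root dependence on it is optimal.

Two questions remain. We do not know whether the additive term $\sqrt K\log^2(2K)$, which comes from locating the boundary in the early epochs, is necessary. Our upper bounds also do not cover domains with corners, such as bounded sections of the positive semidefinite cone. By Theorem 3, a dimension-free extension to them must use more than convexity and a projection oracle.

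## References

- Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NIPS*, 2015.
- H. Asi, Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford. Stochastic bias-reduced gradient methods. *NeurIPS*, 2021.
- A. Auslender, R. Shefi and M. Teboulle. A moving balls approximation method for a class of smooth constrained minimization problems. *SIAM J. Optim.*, 2010.
- J. Chen, T. Yang, Q. Lin, L. Zhang and Y. Chang. Optimal stochastic strongly convex optimization with a logarithmic number of projections. *UAI*, 2016.
- A. Cotter, O. Shamir, N. Srebro and K. Sridharan. Better mini-batch algorithms via accelerated gradient methods. *NIPS*, 2011.
- O. Devolder, F. Glineur and Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Math. Program.*, 2014.
- D. Garber. Complexities of weak proximal oracle methods for composite convex optimization. arXiv:2609.24423, 2026.
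- B. Grimmer and N. Liu. Lower bounds for linear minimization oracle methods optimizing over strongly convex sets. arXiv:2602.22608, 2026.
- E. Hazan and S. Kale. Beyond the regret minimization barrier: an optimal algorithm for stochastic strongly-convex optimization. *COLT*, 2011.
- S. Lacoste-Julien, M. Schmidt and F. Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.
- G. Lan. Gradient sliding for composite optimization. *Math. Program.*, 2016.
- K. Levy and A. Krause. Projection free online learning over smooth sets. *AISTATS*, 2019.
- N. Liu and B. Grimmer. Gauges and accelerated optimization over smooth and/or strongly convex sets. Preprint, 2023.
- M. Mahdavi, T. Yang, R. Jin, S. Zhu and J. Yi. Stochastic gradient descent with only one projection. *NIPS*, 2012.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
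- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- Y. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.*, 2005.
- S. Pokutta. Smoothness of the feasible set does not accelerate linear-oracle methods. arXiv:2611.39621, 2026.
- K. Thekumparampil, P. Jain, P. Netrapalli and S. Oh. Projection efficient subgradient method and optimal nonsmooth Frank-Wolfe method. *NeurIPS*, 2020.
- B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NIPS*, 2016.
- L. Xiao. Dual averaging methods for regularized stochastic learning and online optimization. *JMLR*, 2010.
- T. Yang, Q. Lin and L. Zhang. A richer theory of convex constrained optimization with reduced projections and improved rates. *ICML*, 2017.
- L. Zhang, T. Yang, R. Jin and X. He. $O(\log T)$ projections for stochastic optimization of smooth and strongly convex functions. arXiv:1304.0740, 2013.
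- Z. Zhang and G. Lan. Solving convex smooth function constrained optimization is almost as easy as unconstrained smooth optimization. Preprint, 2022.

## Appendix A. Proof of Lemma 1

For $y\in\mathcal D$, let $h(y)$ be the distance from $y$ to the boundary of $\mathcal D$. This function is 1-Lipschitz.

Let $p$ be a boundary point with outward unit normal $n$. Applying $x\le(x^2+\rho^2)/(2\rho)$ to $x=\|v-(p-\rho n)\|$ gives, for every $v$,
$$
\|v-(p-\rho n)\|-\rho\le\langle n,v-p\rangle+\frac{\|v-p\|^2}{2\rho}. \tag{7}
$$
The domain contains $\mathbb B(p-\rho n,\rho)$ and lies in the supporting halfspace at $p$. Hence
$$
h(y)\le\langle n,p-y\rangle\le h(y)+\frac{\|y-p\|^2}{2\rho}\qquad\forall y\in\mathcal D. \tag{8}
$$

**The anchor.** At a reset, let $q_\pm=a\pm(s_\pm+\eta_a)e_1$. Then $a=\theta q_++(1-\theta)q_-$ and $\|q_\pm-p_\pm\|\le\eta_a$. It follows that $\|a-c\|\le\rho+\eta_a$. By convexity, $\mathbb B(c,\rho)\subseteq\mathcal D$.

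The point $a$ lies on the segment from $c$ to $a+su\in\mathcal D$. Taking the convex hull of that ball and this point gives
$$
h(a)\ge\frac{\rho s}{s+\rho+\eta_a}.
$$
So $h(a)\ge\rho/10$ if $s\ge\rho/8$, and $h(a)\ge7s/8$ otherwise. Since projections are non-expansive, we also have $\|p_a-a\|\le s+\eta_a$.

Put $\zeta=\sqrt{\rho\eta}\le\rho/100$. After Step 1 we have $\|y-a\|+\eta_a\le\zeta$, whether or not a reset took place.

**Case $s\ge\rho/8$.** Here $\mathbb B(y,0.09\rho)\subseteq I\subseteq\mathcal D$. Therefore
$$
\operatorname{dist}(v,I)\le(\|v-y\|-0.09\rho)_+\le\frac{\|v-y\|^2}{0.36\rho},
$$
which implies the claim.

**Case $s<\rho/8$.** The point $q$ probed in Step 3 satisfies $\langle n_a,q-p_a\rangle=\eta>0$. So $q\notin\mathcal D$, and $I\subseteq\mathcal D$ by Definition 1.

Let $l=\|p-y\|$. We have $\|y-p_a\|\le s+\zeta$. Non-expansiveness and (8) at $p_a$ give
$$
l\le\langle n_a,p_a-y\rangle+\eta\le h(y)+\frac{s^2}\rho+2\eta .
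$$
If $s\le4\zeta$, then $s^2/\rho\le16\eta$. Otherwise $h(y)\ge7s/8-\zeta\ge s/2$, and so $s^2/\rho\le s/8\le h(y)/4$. In both cases,
$$
l\le\tfrac54h(y)+18\eta. \tag{9}
$$
Since $h(y)\le s+\zeta\le0.135\rho$, we get $l\le\rho/5$.

Now (7) and (8) at $p$ give
$$
\rho-\|y-(p-\rho n)\|\ge h(y)-l/10 .
$$
Any $v\in\mathcal D\setminus I$ therefore satisfies $\|v-y\|\ge h(y)-l/10$. Substituting into (9) gives $l\le\frac32\|v-y\|+21\eta$, and so $\|v-p\|\le\frac52\|v-y\|+21\eta$. Finally, $\langle n,v-p\rangle\le0$, so (7) yields
$$
\operatorname{dist}(v,I)\le\frac{\|v-p\|^2}{2\rho}\le\frac{7\|v-y\|^2+441\eta^2}\rho .\qquad∎
$$

## Appendix B. Proof of Lemma 2

We drop the index $t$ and put $L=2G/\rho$. Define
$$
\phi_i(v)=\langle\hat g_i,v\rangle+\frac L2\|v-y'\|^2,\qquad \Phi_i=\sum_{j\le i}j\phi_j,\qquad m_i=\min_I\Phi_i ,
$$
with $\Phi_0=0$. The point $w_i$ minimizes $\Phi_{i-1}$ over $I$. Since $y'\in I$, non-expansiveness gives $\|w_i-y'\|\le G/L$, and hence $\|\nabla\phi_i(w_i)\|\le2G$.

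Use the strong convexity of $\Phi_{i-1}$ and expand $\phi_i$ around $w_i$. For $v\in I$,
$$
\Phi_i(v)\ge m_{i-1}+i\phi_i(w_i)-2Gi\|v-w_i\|+\frac{LS_i}2\|v-w_i\|^2
\ge m_{i-1}+i\phi_i(w_i)-\frac{4G^2}L,
$$
where the last step uses $i^2\le2S_i$. Minimizing over $v$ and summing over $i$ gives
$$
\sum_{i=1}^Bi\,\phi_i(w_i)\le\Phi_B(v')+\frac{4BG^2}L\qquad\forall v'\in I .
$$
Add $\sum_ii\,[F(w_i)-\langle\hat g_i,w_i\rangle]$ to both sides, divide by $S_B$, and apply Jensen's inequality on the left:
$$
F(x)+\frac G\rho\|x-y'\|^2\le\ell(v')+\frac G\rho\|v'-y'\|^2+\frac{4G\rho}B .
$$

Given $v\in\mathcal D$, take $v'=\Pi_I(v)$. Then $\|v'-y'\|\le\|v-y\|$. Since $\|\bar g\|\le G$, Lemma 1 gives
$$
\ell(v')\le\ell(v)+\frac G\rho\big(7\|v-y\|^2+441\eta^2\big).
$$
Combining the last two displays proves the lemma. ∎

## Appendix C. Proof of Lemma 4

### C.1 The instance

Let $\alpha=e^{-\omega}$, where $\sinh(\omega/2)=\sqrt{\lambda/\mu}$. Then
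$$
\frac{(1-\alpha)^2}{4\alpha}=\frac\lambda\mu,\qquad 1-\alpha\le\omega\le2\sqrt{\lambda/\mu}. \tag{10}
$$
Choose $n\ge N+2$ with $\alpha^{2n}\le\frac7{16}\alpha^{2N+2}$. Define the scalars
$$
x_i=r\sqrt{1-\alpha^2}\,\alpha^{i-1}\ \ (i\ge1),\qquad
\tau=\frac{x_n-x_{n+1}}2,\qquad
\xi_i=\frac{x_i-x_{i+1}}2-\tau\ \ (1\le i\le n).
$$
We have $\sum_{i\ge1}x_i^2=r^2$, $\tau>0$, $\xi_i\ge0$ and $\xi_n=0$. By (10), $\|\xi\|\le(1-\alpha)r/2\le\rho$. Put $\sigma=\sqrt{\rho^2-\|\xi\|^2}$.

We work in $\mathbb R^m\times\mathbb R^m\times\mathbb R$, with $m$ chosen below, and use the following unit vectors.

- The vector $e$ spans the last factor.
- The vector $v_1$ is fixed in the first factor, and $v_2,\dots,v_n$ extend it to a uniformly random orthonormal family there.
- The vectors $u_1,\dots,u_n$ form an independent, uniformly random orthonormal family in the second factor.

The vectors
$$
f_i=\tfrac12(v_i-u_i-v_{i+1}-u_{i+1}),\qquad1\le i<n,
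$$
are orthonormal. Define
$$
\mathcal C_k=\{c:\ \langle e,c\rangle=0,\ \|c\|\le r,\ |\langle f_i,c\rangle|\le\tau\text{ for }i\le k\},
$$
and let $\mathcal C=\mathcal C_{n-1}$ and $\mathcal D=\mathcal C+\mathbb B(0,\rho)$. This domain is $\rho$-smooth, and $0\in\mathcal D\subseteq\mathbb B(0,r+\rho)$.

Writing $w^{(2)}$ for the second block of $w$, let
$$
F(w)=\frac\lambda2\|w\|^2-\Big(\lambda x_1+\frac{\mu\xi_1}2\Big)\langle v_1,w\rangle+(\lambda+\mu)\sigma\langle e,w\rangle+\mu\rho\,\|w^{(2)}\| .
$$
This function does not depend on the random vectors. Since $\lambda\le\mu$ and $\lambda r\le\mu\rho$, its subgradients on $\mathbb B(0,r+\rho)$ have norm at most $(2+\frac32+2+1)\mu\rho\le G$.

### C.2 The minimizer

Put
$$
c_*=\sum_{i\le n}x_iv_i-\sum_{i<n}\xi_if_i,\qquad
\nu=\sum_{i<n}\xi_if_i-\sigma e,\qquad
w_*=c_*+\nu=\sum_{i\le n}x_iv_i-\sigma e .
$$
The point $c_*$ is obtained from $\sum_{i\le n}x_iv_i$ by reducing each coefficient along $f_i$ from $\xi_i+\tau$ to $\tau$. So $c_*\in\mathcal C$, and $c_*$ maximizes $\langle\nu,\cdot\rangle$ over $\mathcal C$. Since $\|\nu\|=\rho$, the point $w_*$ lies in $\mathcal D$ and maximizes $\langle\nu,\cdot\rangle$ over $\mathcal D$.

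To show that $w_*$ minimizes $F$ over $\mathcal D$, it suffices to check that $-\mu\nu\in\partial F(w_*)$.

- Along $e$ and $v_1$, this holds by the choice of the linear terms of $F$.
- Along $v_i$ with $2\le i\le n$, (10) gives
$$
\langle\nu,v_i\rangle=\frac{\xi_i-\xi_{i-1}}2=\frac{2x_i-x_{i-1}-x_{i+1}}4=-\frac\lambda\mu x_i .
$$
- In the remaining directions of the first block, both sides vanish.
- In the second block, $w_*^{(2)}=0$ and $\|\mu\nu^{(2)}\|\le\mu\rho$.

### C.3 Each projection reveals one link

Fix the internal randomness of the algorithm, and pad its run to exactly $N$ queries. Consider a simulated run in which the $k$-th query $q_k$ is answered by its projection onto $\mathcal C_k+\mathbb B(0,\rho)$. (On transcripts where the algorithm is undefined, extend it arbitrarily.) Let $q_{N+1}$ be the output.

In this run, $q_k$ is a function of $(v_j,u_j)_{j\le k}$. Let $q_k^\perp$ be its component orthogonal to these vectors and to $e$. Let $U_k=\operatorname{span}\{v_j,u_j:j>k\}$. Conditionally on $(v_j,u_j)_{j\le k}$, each later vector is uniform on the unit sphere of a subspace of dimension $m-k$. The conditional mean of $\|\Pi_{U_k}q_k\|^2$ is therefore at most $2n\|q_k^\perp\|^2/(m-n)$.

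Choose $\varepsilon\in(0,\frac12]$ such that $2\varepsilon r\le\tau$ and $\varepsilon(r+\rho)\le r\alpha^{N+1}/4$. By Markov's inequality and a union bound, for large enough $m$ the event
$$
\|\Pi_{U_k}q_k\|\le\varepsilon\|q_k^\perp\|\qquad(1\le k\le N+1) \tag{11}
$$
has probability at least $3/4$.

We claim that on this event the simulated run is the real run. Let $k\le N$ and $c=\Pi_{\mathcal C_k}(q_k)$. The optimality conditions give
$$
c\in\beta q_k+\operatorname{span}\{e,f_1,\dots,f_k\}\qquad\text{for some }\beta\in(0,1].
$$
By (11), the component of $c$ orthogonal to $e$ and to all the $v_j,u_j$ has norm at least $\beta\sqrt{1-\varepsilon^2}\,\|q_k^\perp\|$. As $\|c\|\le r$, we get $\beta\|q_k^\perp\|\le2r$. For $j>k$ we have $f_j\in U_k$, so
$$
|\langle f_j,c\rangle|=\beta|\langle f_j,q_k\rangle|\le2\varepsilon r\le\tau .
$$
Thus $c\in\mathcal C\subseteq\mathcal C_k$, and so $c=\Pi_{\mathcal C}(q_k)$. The real and simulated answers both equal the projection of $q_k$ onto $\mathbb B(c,\rho)$. The claim follows by induction on $k$.

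On the event (11), the output $\hat w=q_{N+1}$ therefore lies in $\mathcal D$ and satisfies $\|\Pi_{U_{N+1}}\hat w\|\le r\alpha^{N+1}/4$. On the other hand,
$$
\|\Pi_{U_{N+1}}w_*\|=r\sqrt{\alpha^{2N+2}-\alpha^{2n}}\ge\tfrac34\,r\alpha^{N+1}.
$$
So $\|\hat w-w_*\|\ge r\alpha^{N+1}/2$. By (1) and (10),
$$
F(\hat w)-F_*\ge\frac{\lambda r^2}8\alpha^{2N+2}\ge\frac{\lambda r^2}8\exp\Big(-4(N+1)\sqrt{\lambda/\mu}\Big).\qquad∎
$$
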